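\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\Large\bfseries A short proof of linear convergence of ADMM for learning with hierarchical sparsity structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsity patterns that respect a directed acyclic graph can be induced by the Latent Overlapping Group lasso. Zhang, Liu, and Davanloo Tajbakhsh evaluate the proximal operator of this penalty by the Alternating Direction Method of Multipliers. Their main theorem states that, for a small dual stepsize, the sum of the primal and dual optimality gaps converges Q-linearly, although the objective is not strongly convex. We give a short proof of this theorem from one identity for the augmented Lagrangian, one application of Hoffman's bound, and an induction. The original stepsize range and rate constants are recovered. The proof does not use the multiplier-independent error bound on which the original argument relies, and we show that this bound can fail on a graph with two nodes.
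\end{abstract}

\section{Introduction}
Regularizers that select variables in groups are a standard way to bring prior knowledge into a statistical model. When that knowledge is a hierarchy, described by a Directed Acyclic Graph (DAG), a variable should enter the model only together with its ancestors. The Latent Overlapping Group (LOG) lasso of Jacob, Obozinski, and Vert~\cite{jacob} promotes such supports if each node is grouped with all of its ancestors. Proximal methods for the resulting learning problems need the proximal operator of the penalty. Zhang, Liu, and Davanloo Tajbakhsh~\cite{zld} proposed to compute it by the Alternating Direction Method of Multipliers (ADMM), and this paper gives a simpler proof of their linear convergence theorem.

\subsection{Proximal operator of the LOG penalty}
Let $\cG$ be a family of nonempty subsets of $\{1,\dots,d\}$. It may consist of the ancestor groups of a DAG, but we do not require this. Each group has a coefficient $c_g=\lambda w_g>0$, the product of the regularization parameter and the group weight. The latent variables range over
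\[
\cV=\big\{x=(x^{(g)})_{g\in\cG}\in(\R^d)^{\cG}:\ \supp x^{(g)}\subseteq g\ \text{ for all } g\big\}.
\]
The proximal operator at $b\in\R^d$ equals $Mx^*$, where $x^*$ solves
\begin{equation}\label{eq:problem}
\min_{x\in\cV}\ h(x)+\tfrac12\norm{Mx-b}^2,\qquad
h(x)=\sum_{g\in\cG}c_g\norm{x^{(g)}},\qquad Mx=\sum_{g\in\cG}x^{(g)}.
\end{equation}
When groups overlap, $M$ has a nontrivial kernel and the objective is not strongly convex.

\subsection{Contributions}
We prove the main theorem of~\cite{zld} (Theorem~3.1 there) for both forms of the algorithm, with and without the sharing scheme. Apart from elementary convex analysis, the only result we quote is Hoffman's bound for linear systems. The simplifications are the following.

1. The primal estimate takes a few lines (Lemma~\ref{lem:primal}). We describe minimizers by one scalar per group. Up to an error of the size of the dual gradient, these scalars are governed by a linear system whose matrix \emph{does not depend on the multiplier}. This replaces the nested contradiction arguments and the three-case Taylor analysis of~\cite[Appendices C and D]{zld}. It also avoids the claim of uniformity in the multiplier made there, which is false in general (Remark~\ref{rem:counter}).

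2. The dual estimate is a single substitution in an identity (Lemma~\ref{lem:identity}). No conic reformulation, saddle point, or distance to the dual solution set is needed.

3. Boundedness of the iterates comes from the same induction that gives the rate. The second Lyapunov function of~\cite[Appendix B]{zld} is therefore unnecessary.

\subsection{Related work}
The sum of the primal and dual gaps was introduced as a measure of progress for ADMM by Hong and Luo~\cite{hongluo}, whose framework is followed in~\cite{zld}. Gidel, Pedregosa, and Lacoste-Julien~\cite[Eq.~(25)]{gidel} expressed the basic descent inequality of this framework through function values. Inequality~\eqref{eq:descent} below is theirs, and the last step of our proof is modeled on their analysis over polytopes.

Tseng~\cite{tseng} proved an error bound for a fixed group lasso problem. Zhou and So~\cite{zhouso} gave a much simpler proof, which uses the fact that the solutions lie on a product of rays. Drusvyatskiy and Lewis~\cite{dl} derived such bounds from quadratic growth. These results apply to the augmented Lagrangian one multiplier at a time. The rays move with the multiplier and the constants can blow up, so the results cannot simply be inserted into the framework of~\cite{hongluo}. Lemma~\ref{lem:primal} borrows the idea of combining growth transverse to the rays with a polyhedral bound along them. The scalars it uses are those of Obozinski, Jacob, and Vert~\cite{obozinski}. The new step is the passage to a matrix that is independent of the multiplier.

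Han, Sun, and Zhang~\cite{hsz} and Yuan, Zeng, and Zhang~\cite{yzz} obtain linear rates for ADMM from calmness or metric subregularity of the optimality conditions, without requiring a small dual stepsize. Their contraction estimates concern distances to a solution set, whereas the theorem considered here asserts that the sum of the gaps contracts at every iteration.

\medskip
\noindent\textbf{Notation.} Vector norms are Euclidean and matrix norms are spectral. For $v\in\R^d$, the vector $v_g\in\R^d$ agrees with $v$ on $g$ and vanishes elsewhere. The entrywise product is $\odot$, and $\mathbf 1$ is the vector of ones. The incidence matrix $B$ of the groups acts on $t\in\R^{\cG}$ by $(Bt)_i=\sum_{g\ni i}t_g$, so that $\sum_g t_gv_g=v\odot Bt$.

\medskip
Section~\ref{sec:admm} recalls the algorithm. Section~\ref{sec:conv} states four lemmas and the theorem, and Section~\ref{sec:end} concludes. The theorem is proved in Appendices~\ref{app:identity}--\ref{app:main}. Appendix~\ref{app:constants} translates our constants into those of~\cite{zld}.

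\section{Evaluating the proximal operator by ADMM}\label{sec:admm}
Let $\cH$ be either $\cV$ or $(\R^d)^{\cG}$. Regard the block sum $M$ as a map $\cH\to\R^d$, put $m=\norm{M}^2$, and set $h=+\infty$ outside $\cV$. Splitting the variable in~\eqref{eq:problem} into two copies $x,z\in\cH$ gives, for $\rho>0$, the augmented Lagrangian
\[
L(x,z;y)=h(x)+\tfrac12\norm{Mz-b}^2+\ip{y,x-z}+\tfrac\rho2\norm{x-z}^2,\qquad y\in\cH .
\]
ADMM with dual stepsize $\alpha>0$ starts from $z^0=y^0=0$ and iterates
\begin{equation}\label{eq:admm}
\begin{aligned}
x^{k+1}&=\argmin_x L(x,z^k;y^k),\\
z^{k+1}&=\argmin_z L(x^{k+1},z;y^k),\\
y^{k+1}&=y^k+\alpha(x^{k+1}-z^{k+1}).
\end{aligned}
\end{equation}
Both subproblems are $\rho$-strongly convex, so their solutions are unique.

For $\cH=\cV$, this is Algorithm~2 of~\cite{zld}, the form analyzed in the proofs there. For $\cH=(\R^d)^{\cG}$, all blocks of $y^k$ coincide, as do all blocks of $z^{k+1}-x^{k+1}$. The last two updates can then be carried out on block averages, which is the sharing scheme of their Algorithm~3.\footnote{That listing leaves the initial latent matrix $X^{1,0}$ unspecified. We take it to be zero, like the other variables. The listings also print the shrinkage threshold as $\lambda w_g$, whereas the updates they implement give $\lambda w_g/\rho$. Both readings are covered, since the $c_g>0$ are arbitrary.} Everything below holds for both choices of $\cH$.

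\section{Convergence analysis}\label{sec:conv}
Completing the square gives
\begin{equation}\label{eq:coercive}
L(x,z;y)\ge h(x)+\tfrac1{2\rho}\norm{y+\rho(x-z)}^2-\tfrac1{2\rho}\norm{y}^2 .
\end{equation}
Hence $L(\cdot,\cdot\,;y)$ is coercive and attains its minimum $g_\rho(y)$ on a nonempty compact set $X(y)$. Let $g_\rho^*=\sup_y g_\rho(y)$. Since $L(x,x;y)$ does not depend on $y$, we have the weak duality bound $g_\rho^*\le L(x,x;y)<\infty$ for every $x\in\cV$. The primal gap, the dual gap, and their sum are
\[
\Delta_p=L(x,z;y)-g_\rho(y)\ge0,\qquad \Delta_d=g_\rho^*-g_\rho(y)\ge0,\qquad \Delta=\Delta_p+\Delta_d .
\]
As in~\cite{zld}, a superscript $k$ on a gap denotes its value at $(x^{k+1},z^{k+1};y^k)$. Note that $\Delta^0$ does not depend on $\alpha$.

\subsection{Rate of convergence}
We begin with an exact formula for the primal gap. The dual estimate is a special case of it.

\begin{lemma}\label{lem:identity}
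Let $(\bar x,\bar z)\in X(y)$, and put $\xi=b-M\bar z$, $\bar r=\bar x-\bar z$, and $\bar t_g=\norm{\bar x^{(g)}}/c_g$. Then
\begin{equation}\label{eq:kkt}
y+\rho\bar r=-M^\top\xi,\qquad \norm{\xi_g}\le c_g,\qquad \bar x^{(g)}=\bar t_g\xi_g\qquad(g\in\cG).
\end{equation}
For all $x\in\cV$ and $z\in\cH$, with $e_g(x)=c_g\norm{x^{(g)}}-\ip{\xi_g,x^{(g)}}\ge0$, we have
\begin{equation}\label{eq:identity}
L(x,z;y)-g_\rho(y)=\sum_{g\in\cG}e_g(x)+\tfrac12\norm{M(z-\bar z)}^2+\tfrac\rho2\norm{x-z-\bar r}^2 .
\end{equation}
In particular, $\xi=\xi(y)$ and $\bar r=\bar r(y)$ depend only on $y$, and
\begin{equation}\label{eq:dual}
\Delta_d\le\tfrac12(\rho+m)\norm{\bar r(y)}^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:identity}.
\end{proof}

The vector $\bar r(y)$ is the gradient of $g_\rho$, although we never need this fact. The next lemma identifies the region in which the primal estimate will be applied.

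\begin{lemma}\label{lem:region}
\textup{(a)} For each $R\ge0$, the set $S_R=\{(x,z;y):\Delta\le R\}$ is bounded.

\textup{(b)} The iterates~\eqref{eq:admm} satisfy $\supp\xi(y^k)\subseteq\supp b$ for all $k\ge0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:region}.
\end{proof}

The main step is a quadratic growth estimate with one constant for all multipliers in this region. It carries the extra term $\norm{\bar r(y)}$, which the dual update will absorb.

\begin{lemma}\label{lem:primal}
For each $R\ge0$ there is a constant $C$ with the following property. If $(x,z;y)\in S_R$ and $\supp\xi(y)\subseteq\supp b$, then some $(x',z')\in X(y)$ satisfies
\[
\norm{x-x'}\le C\big(\sqrt{\Delta_p}+\norm{\bar r(y)}\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:primal}.
\end{proof}

It remains to describe one iteration. For $k\ge1$, write $\bar r^k=\bar r(y^k)$, and let
\[
D_k=L(x^k,z^k;y^k)-L(x^{k+1},z^{k+1};y^k)\ge0
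\]
be the decrease achieved by the two primal updates.

\begin{lemma}\label{lem:step}
For every $k\ge1$ and every $(x',z')\in X(y^k)$,
\begin{align}
\Delta_p^k&\le\sqrt{2\rho D_k}\,\norm{x^{k+1}-x'},\label{eq:sweep}\\
\Delta^{k-1}-\Delta^k&\ge D_k-\tfrac{2\alpha}{\rho}\,(D_k+\Delta_p^k)+\alpha\norm{\bar r^k}^2.\label{eq:descent}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $\kappa\ge2$, independent of $\alpha$, such that for every $0<\alpha\le\rho/(2\kappa)$ and every $k\ge1$ the iterates~\eqref{eq:admm} satisfy
\begin{equation}\label{eq:rate}
\Delta_p^k+\Delta_d^k\ \le\ \frac{\Delta_p^{k-1}+\Delta_d^{k-1}}{1+\mu}\ \le\ \frac{\Delta_p^0+\Delta_d^0}{(1+\mu)^k},
\end{equation}
where
\begin{equation}\label{eq:mu}
\mu=\min\Big\{\frac{\rho-2\alpha\kappa}{\rho\kappa},\ \frac{2\alpha}{3\rho+2m}\Big\}.
\end{equation}
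In particular, if $\alpha<\rho/(2\kappa)$, then $\mu>0$ and $\Delta_p^k+\Delta_d^k$ tends to zero Q-linearly.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In~\cite{zld}, the role of $\kappa$ is played by $\tau_p^2\sigma^2$, and the rate is written in terms of
\begin{gather*}
\sigma=\sqrt2\,(\max\{1+m,\rho\}+1),\qquad \tau'=\max\{m,2\rho\}^2/\rho,\\
\zeta=2(m+\sqrt2\rho)+\tfrac{3}{\sqrt2}(\sigma-1),\qquad
\zeta'=2(m+\sqrt2\rho)+\tfrac12+\tfrac1{\sqrt2}(\sigma-1).
\end{gather*}
The number $\tau_p$ is not given explicitly. It is introduced, for $\alpha<\rho$, as a constant for which
\begin{equation}\label{eq:eb}
\dist\big((x,z),X(y)\big)\le\tau_p\norm{\tilde\nabla L(x,z;y)}
\end{equation}
holds on a compact set containing the iterates. Here
$\tilde\nabla L=\big(x-\prox_h(x-y-\rho(x-z)),\ \nabla_zL\big)$
is the proximal gradient. The corollary below recovers the original formula in two senses: unconditionally for every sufficiently large $\tau_p$, and for every $\tau_p$ that does satisfy~\eqref{eq:eb}.

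\begin{corollary}\label{cor:constants}
Let $\tau_p>0$ and $0<\alpha\le\rho/(2\tau_p^2\sigma^2)$. Suppose that either
\begin{enumerate}
\item[\textup{(i)}] $\tau_p\ge\sqrt\kappa/\sigma$, or
\item[\textup{(ii)}] $\alpha\le\rho$ and~\eqref{eq:eb} holds at $(x^{k+1},z^{k+1};y^k)$ for all $k\ge0$.
\end{enumerate}
Then~\eqref{eq:rate} holds with
\[
\mu=\min\Big\{\frac{\rho-2\alpha\tau_p^2\sigma^2}{\zeta+\zeta'\tau_p^2\sigma^2},\ \frac{\alpha}{\tau'}\Big\},
\]
which is positive whenever $\alpha<\rho/(2\tau_p^2\sigma^2)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:constants}.
\end{proof}

\begin{remark}
For small $\alpha$, the second term in~\eqref{eq:mu} is the active one, and the rate depends on the graph only through $m$. The matrix $MM^\top$ is diagonal. With the sharing scheme $m=|\cG|$. Without it, $m$ is the largest number of groups containing a single variable. For ancestor groups, this is the largest number of descendants of a node, counting the node itself.
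\end{remark}

\begin{remark}
The zero start is used only in Lemma~\ref{lem:region}(b), where it suffices that all blocks of $z^0$ and $y^0$ be supported in $\supp b$. If $b$ has no zero entry, the theorem therefore holds from any starting point, with $\kappa$ depending on that point.
\end{remark}

\begin{remark}\label{rem:counter}
Lemma~3.3 of~\cite{zld} asserts that on any compact set, \eqref{eq:eb} holds whenever $\norm{\tilde\nabla L}\le\delta$, with $\tau_p$ and $\delta>0$ independent of $y$. This fails for the DAG $1\to2$. Take $\cG=\{\{1\},\{1,2\}\}$, $c_g=1$, $b=(2,0)$, and $y_\epsilon=-M^\top(1,\epsilon)$. Let $x$ have first block $(1,0)$ and second block zero. Then $(x,x)$ satisfies~\eqref{eq:kkt} at $y_0$ with $\xi=(1,0)$, so it is a minimizer. By continuity, $\tilde\nabla L(x,x;y_\epsilon)\to0$ as $\epsilon\to0$.

Suppose that some $(\bar x,\bar z)\in X(y_\epsilon)$ has $\bar x^{(\{1\})}\ne0$. By~\eqref{eq:kkt}, $|\xi_1|=1$ and $\norm\xi\le1$, so $\xi_2=0$. Then $(M\bar x)_2=(M\bar z)_2=0$. Applying $M$ to $y_\epsilon+\rho\bar r=-M^\top\xi$ gives $(My_\epsilon)_2=0$, that is, $\epsilon=0$. Consequently $\dist((x,x),X(y_\epsilon))\ge1$ for every $\epsilon\ne0$, which rules out a uniform $\tau_p$.
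\end{remark}

\section{Concluding remarks}\label{sec:end}
The Q-linear convergence of the gaps needs less than a uniform error bound. A growth estimate with an error proportional to the dual gradient is enough, because the dual update gains the square of that quantity. For the LOG penalty, such an estimate follows from Hoffman's bound for one fixed matrix. This step uses the fact that $M$ adds the latent variables coordinate by coordinate, and we make no claim for a general design matrix.

\appendix

\section{Proof of Lemma~\ref{lem:identity}}\label{app:identity}
Optimality in $z$ gives $y+\rho\bar r=-M^\top\xi$. The quadratic function $L-h$ therefore has gradient $(-M^\top\xi,0)$ at $(\bar x,\bar z)$. Optimality in $x$ then says that $\bar x$ minimizes
\[
h(x)-\ip{\xi,Mx}=\sum_g e_g(x)\qquad\text{over } x\in\cV .
\]
Each $e_g$ is positively homogeneous and involves a single block, so $e_g\ge0$ and $e_g(\bar x)=0$. The first fact gives $\norm{\xi_g}\le c_g$. The second gives $\bar x^{(g)}=\bar t_g\xi_g$, by the equality case of the Cauchy--Schwarz inequality.

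Expanding the quadratic $L-h$ at $(\bar x,\bar z)$ and using $h(\bar x)=\ip{\xi,M\bar x}$ yields~\eqref{eq:identity}. At any other minimizer, every term of~\eqref{eq:identity} vanishes, so $\xi$ and $\bar r$ do not depend on the minimizer chosen. Finally, weak duality and~\eqref{eq:identity} with $x=z=\bar x$ give
\[
\Delta_d\le L(\bar x,\bar x;y)-g_\rho(y)=\tfrac12\norm{M\bar r}^2+\tfrac\rho2\norm{\bar r}^2,
\]
which proves~\eqref{eq:dual}.\qed

\section{Proof of Lemma~\ref{lem:region}}\label{app:region}
(a) On $S_R$ we have
\[
g_\rho^*-R\le g_\rho(y)\le L\Big(0,\frac{y}{\rho+m};y\Big)
\le\frac{\norm b^2}{2}+\frac{2\sqrt m\,\norm b\norm y-\norm y^2}{2(\rho+m)},
\]
so $y$ is bounded. Since $L(x,z;y)\le g_\rho^*+R$, inequality~\eqref{eq:coercive} then bounds $x$ and $x-z$.

(b) Suppose $b_i=0$, and let $J$ change the sign of the $i$-th entry of every block. Then $L(Jx,Jz;Jy)=L(x,z;y)$. The map $J$ fixes $z^0$ and $y^0$, and the updates~\eqref{eq:admm} are uniquely determined, so $J$ fixes every iterate. Hence $(\bar x,\bar z)\in X(y^k)$ implies $(J\bar x,J\bar z)\in X(y^k)$. This substitution changes the sign of $\xi_i=-(M\bar z)_i$. Since $\xi$ depends only on $y^k$, we get $\xi_i=0$.\qed

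\section{Proof of Lemma~\ref{lem:primal}}\label{app:primal}
We use Hoffman's bound~\cite{hoffman} in the following form. \emph{For every matrix $A$ there is a constant $H$ such that, for all vectors $t,\bar t\ge0$, some $t'\ge0$ satisfies $At'=A\bar t$ and $\norm{t-t'}\le H\norm{A(t-\bar t)}$.} We apply it to the map
\[
At=\Big(b\odot Bt,\ \sum_g c_g^2t_g\Big),\qquad t\in\R^{\cG},
\]
which does not depend on $y$.

Take $\bar x,\bar z,\xi,\bar r,\bar t$ as in Lemma~\ref{lem:identity}, and put $t_g=\norm{x^{(g)}}/c_g$ and $\eta=\sqrt{\Delta_p}$. Both $(x,z;y)$ and $(\bar x,\bar z;y)$ lie in $S_R$, so $t$, $\bar t$, $\xi$, and $\eta$ are bounded by Lemma~\ref{lem:region}(a). The constants in $O(\cdot)$ below depend only on $R$, $\rho$, and the problem data.

By~\eqref{eq:identity}, we have $\sum_ge_g(x)\le\eta^2$ and
\[
M(x-\bar x)=M(z-\bar z)+M(x-z-\bar r)=O(\eta).
\]
Since $\norm{t_g\xi_g}\le t_gc_g=\norm{x^{(g)}}$,
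\begin{equation}\label{eq:ray}
\norm{x^{(g)}-t_g\xi_g}^2\le2\norm{x^{(g)}}^2-2t_g\ip{\xi_g,x^{(g)}}=2t_ge_g(x)=O(\eta^2).
\end{equation}
Using $M\bar x=\xi\odot B\bar t$, we obtain
\begin{align*}
\xi\odot B(t-\bar t)&=\sum_g\big(t_g\xi_g-x^{(g)}\big)+M(x-\bar x)=O(\eta),\\
\sum_gc_g^2(t_g-\bar t_g)&=h(x)-h(\bar x)=\sum_ge_g(x)+\ip{\xi,M(x-\bar x)}=O(\eta).
\end{align*}
In the first line we now trade $\xi$, which moves with $y$, for the fixed vector $b$. The identity
\[
b=\xi+M\bar x-M\bar r=(\mathbf 1+B\bar t)\odot\xi-M\bar r
\]
gives $b\odot B(t-\bar t)=O(\eta+\norm{\bar r})$. Thus $A(t-\bar t)=O(\eta+\norm{\bar r})$, and Hoffman's bound provides $t'\ge0$ with
\[
At'=A\bar t,\qquad \norm{t-t'}=O(\eta+\norm{\bar r}).
\]
Set $x'=(t'_g\xi_g)_{g\in\cG}$ and $z'=x'-\bar r$. By~\eqref{eq:ray}, $\norm{x-x'}=O(\eta+\norm{\bar r})$.

It remains to check that $(x',z')\in X(y)$. The vectors $Bt'$ and $B\bar t$ agree on $\supp b$, which contains $\supp\xi$. Hence $Mx'=\xi\odot Bt'=M\bar x$, and so $Mz'=M\bar z$. Moreover, $x'-z'=\bar r$ and
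\[
h(x')\le\sum_gc_g^2t'_g=\sum_gc_g^2\bar t_g=h(\bar x).
\]
Therefore $L(x',z';y)\le L(\bar x,\bar z;y)$.\qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Put $s^k=\rho(z^k-z^{k+1})$. The $x$-update gives $0\in\partial h(x^{k+1})+y^k+\rho(x^{k+1}-z^k)$. The $z$-update makes $\nabla_zL$ vanish and, by strong convexity, decreases $L$ by at least $\frac\rho2\norm{z^k-z^{k+1}}^2$. Thus
\begin{equation}\label{eq:subgrad}
(s^k,0)\in\partial_{(x,z)}L(x^{k+1},z^{k+1};y^k),\qquad\norm{s^k}^2\le2\rho D_k .
\end{equation}
By convexity, $\Delta_p^k\le\ip{s^k,x^{k+1}-x'}$, which proves~\eqref{eq:sweep}.

For~\eqref{eq:descent} we follow~\cite{hongluo,gidel}. Let $r^k=x^k-z^k$, so that $y^k=y^{k-1}+\alpha r^k$. Then
\begin{align*}
L(x^k,z^k;y^{k-1})&=L(x^k,z^k;y^k)-\alpha\norm{r^k}^2,\\
g_\rho(y^{k-1})&\le L(x',z';y^{k-1})=g_\rho(y^k)-\alpha\ip{r^k,\bar r^k}.
\end{align*}
Since $\Delta=L-2g_\rho+g_\rho^*$, it follows that
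\[
\Delta^{k-1}-\Delta^k\ge D_k-\alpha\norm{r^k}^2+2\alpha\ip{r^k,\bar r^k}
=D_k-\alpha\norm{r^k-\bar r^k}^2+\alpha\norm{\bar r^k}^2 .
\]
Finally, \eqref{eq:identity} at $(x^k,z^k;y^k)$ gives $\frac\rho2\norm{r^k-\bar r^k}^2\le D_k+\Delta_p^k$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $C$ from Lemma~\ref{lem:primal} with $R=2\Delta^0$, and set $\kappa=2+2C^2(\rho+4)$. Neither constant depends on $\alpha$. By induction, it suffices to show that $\Delta^{k-1}\le\Delta^0$ implies $(1+\mu)\Delta^k\le\Delta^{k-1}$.

\emph{Step 1.} Since $2\alpha/\rho\le\frac12$, inequality~\eqref{eq:descent} gives $\Delta^{k-1}-\Delta^k\ge-\frac12\Delta^k$. Hence $\Delta^k\le2\Delta^{k-1}\le R$. Together with Lemma~\ref{lem:region}(b), this allows us to apply Lemma~\ref{lem:primal} at $(x^{k+1},z^{k+1};y^k)$. By~\eqref{eq:sweep} and Young's inequality,
\[
\Delta_p^k\le C\sqrt{2\rho D_k}\Big(\sqrt{\Delta_p^k}+\norm{\bar r^k}\Big)
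\le\tfrac12\Delta_p^k+C^2(\rho+4)D_k+\tfrac\rho8\norm{\bar r^k}^2 .
\]
Therefore
\begin{equation}\label{eq:key}
D_k+\Delta_p^k\le\kappa D_k+\tfrac\rho4\norm{\bar r^k}^2 .
\end{equation}

\emph{Step 2.} By~\eqref{eq:mu}, we have $\mu\ge0$,
\[
\frac{2\alpha}\rho+\mu\le\frac1\kappa,\qquad\text{and}\qquad
\frac\alpha2-\frac{\mu\rho}4\ge\mu\,\frac{\rho+m}2 .
\]
Multiplying~\eqref{eq:key} by $2\alpha/\rho+\mu$ thus gives
\[
\Big(\frac{2\alpha}\rho+\mu\Big)(D_k+\Delta_p^k)\le D_k+\Big(\frac\alpha2+\frac{\mu\rho}4\Big)\norm{\bar r^k}^2 .
\]
Inserting this in~\eqref{eq:descent} and then using~\eqref{eq:dual}, we obtain
\[
\Delta^{k-1}-\Delta^k\ge\mu(D_k+\Delta_p^k)+\Big(\frac\alpha2-\frac{\mu\rho}4\Big)\norm{\bar r^k}^2
\ge\mu\Delta_p^k+\mu\Delta_d^k=\mu\Delta^k .
\]
This completes the induction.\qed

\section{Proof of Corollary~\ref{cor:constants}}\label{app:constants}
Put $\kappa'=\tau_p^2\sigma^2$. We have $\zeta\ge0$, $\zeta'\ge\rho$, and $\tau'\ge2\max\{m,2\rho\}\ge m+2\rho$. Hence the rate in the corollary is at most the value of~\eqref{eq:mu} with $\kappa'$ in place of $\kappa$. In case (i) we have $\kappa'\ge\kappa$, and~\eqref{eq:mu} is nonincreasing in $\kappa$, so Theorem~\ref{thm:main} applies.

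In case (ii), suppose first that $\Delta_p^j>0$ for some $j\ge0$. By Step~2 of Appendix~\ref{app:main}, it suffices to prove~\eqref{eq:key} with $\kappa'$ in place of $\kappa$. Write $v=y+\rho(x-z)$. At the point $(x,z;y)=(x^{k+1},z^{k+1};y^k)$, relation~\eqref{eq:subgrad} says that $\nabla_zL=0$ and $x=\prox_h(x-v+s^k)$. Since $\prox_h$ is nonexpansive, $\norm{\tilde\nabla L}\le\norm{s^k}\le\sqrt{2\rho D_k}$. Now~\eqref{eq:sweep} and~\eqref{eq:eb} give $\Delta_p^k\le2\rho\tau_pD_k$, so we only need to show that $1+2\rho\tau_p\le\kappa'$.

To this end, take $(x,z;y)=(x^{j+1},z^{j+1};y^j)$. Let $(\bar x,\bar z)$ be the nearest point of $X(y)$, and put $\bar v=y+\rho\bar r$, $Q=M^\top M$, and $a=\max\{1+m,\rho\}$. Since $\nabla_zL=0$ at both points,
\[
v-\bar v=\rho Q(\rho I+Q)^{-1}(x-\bar x),\qquad
\norm{\rho Q(\rho I+Q)^{-1}}=\frac{\rho m}{\rho+m}\le\frac a2 .
\]
The maps $\prox_h$ and $I-\prox_h$ are nonexpansive, and $\bar x=\prox_h(\bar x-\bar v)$. Therefore
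\[
\norm{\tilde\nabla L}\le\norm{x-\prox_h(x-\bar v)}+\norm{v-\bar v}\le(1+\tfrac a2)\norm{x-\bar x}.
\]
As $(x,z)\notin X(y)$, inequality~\eqref{eq:eb} forces $\tau_p(1+\frac a2)\ge1$. Using $\rho\le a$, we conclude that
\[
1+2\rho\tau_p\le\tau_p^2\,(1+\tfrac a2)(1+\tfrac a2+2\rho)\le2\tau_p^2(1+a)^2=\kappa' .
\]

Suppose finally that $\Delta_p^j=0$ for all $j$. Then $r^k=x^k-z^k$ equals $\bar r(y^{k-1})$ for every $k\ge1$. Apply~\eqref{eq:identity} with multiplier $y^{k-1}$ at a point of $X(y^k)$, and use $\alpha\le\rho$ and~\eqref{eq:dual}. This gives
\[
\Delta^{k-1}-\Delta^k=g_\rho(y^k)-g_\rho(y^{k-1})
\ge\alpha\ip{r^k,\bar r^k}+\tfrac\rho2\norm{r^k-\bar r^k}^2
\ge\tfrac\alpha2\norm{\bar r^k}^2\ge\frac{\alpha}{\tau'}\,\Delta^k,
\]
which again implies~\eqref{eq:rate}.\qed

\end{document}
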